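# A Short Proof of Linear Convergence for Augmented Lagrangian Methods Under Strong Variational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that the inexact augmented Lagrangian method, started near a pair satisfying the strong variational sufficient condition, converges linearly when the smooth data are $\mathcal C^2$ and the model function is fully amenable. We give a short proof, for his stepsize rule and his stopping criteria based on function values. A single three-point inequality yields the localization, the proximal point interpretation, convergence and the rate. The quadratic growth of the dual function that this requires comes from explicit trial points. Tilt stability, subdifferential calmness and second-order epi-derivatives are not needed. The argument also gives a smaller contraction factor under weaker requirements on the errors.

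Keywords: *augmented Lagrangians, generalized nonlinear programming, variational sufficiency, local duality, linear convergence, quadratic growth, full amenability*

## 1 Introduction

The multiplier method of Hestenes [6] and Powell [9] was interpreted by Rockafellar [11], for convex programs, as the proximal point algorithm applied to the dual. In [16] he carried that interpretation over to the possibly nonconvex problem

$$(P)\qquad \text{minimize } \varphi(x,0) \text{ over } x\in\mathbb R^n,\quad\text{where } \varphi(x,u)=f_0(x)+g(F(x)+u).$$

Here $f_0$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$, and the *model function* $g$ is closed, proper and convex. His main theorem gives local linear convergence with no constraint qualification on $F$ and no uniqueness of multipliers. Our aim is to prove it directly.

Put $L(x,y)=f_0(x)+y\cdot F(x)$ and, for $r\ge0$,

$$\varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2,\qquad l_r(x,y)=\inf_u\{\varphi_r(x,u)-y\cdot u\}. \tag{1.1}$$

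In particular $l_0(x,y)=L(x,y)-g^*(y)$. We write $d_C$, $N_C$ and $T_C$ for the distance function, normal cone and tangent cone of a closed convex set $C$.

**Variational sufficiency.** Fix a pair $(\bar x,\hat y)$ satisfying the first-order conditions for $(P)$. This means that $\hat y\in G\cap M$, where

$$\bar w=F(\bar x),\qquad G=\partial g(\bar w),\qquad M=\{y\mid\nabla_xL(\bar x,y)=0\}.$$

Let $\mu=\varphi(\bar x,0)$. The *variational sufficient condition* of [15], at a level $\bar r>0$, asks for open convex neighborhoods $\mathcal W$ of $(\bar x,0)$ and $\mathcal V$ of $(0,\hat y)$, and a proper lsc convex function $\psi\le\varphi_{\bar r}$ on $\mathcal W$. The graphs of $\partial\psi$ and $\partial\varphi_{\bar r}$ must agree in $\mathcal W\times\mathcal V$, and the two functions must agree at the corresponding points. The condition is *strong* if $\psi$ is strongly convex with a modulus $s>0$. Otherwise we take $s=0$.

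We use only the following consequence, which is proved in Section 2. There is a closed convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\hat y)$ such that

$$l_{\bar r}(\cdot,y)-\tfrac s2|\cdot|^2\ \text{ is convex on }\mathcal X\text{ for every }y\in\mathcal Y. \tag{1.2}$$

The local dual function and its solution set are

$$h(y)=\inf_{x\in\mathcal X}l_{\bar r}(x,y),\qquad Z=\operatorname{argmax}_{\mathcal Y}h.$$

**Algorithm.** Let $r_k=\bar r+c_k$, where $c_k>0$ and $c_k\to c_\infty\in(0,\infty]$. Iteration $k$ chooses an approximate minimizer $x^{k+1}\in\mathcal X$ of $l_{r_k}(\cdot,y^k)$ and sets

$$y^{k+1}=y^k+c_k\nabla_yl_{r_k}(x^{k+1},y^k). \tag{1.3}$$

We denote an exact minimizer by $\bar x^{k+1}$, and define the error $e_k\ge 0$ by

$$e_k^2=2c_k\big[l_{r_k}(x^{k+1},y^k)-\mu_k\big],\qquad \mu_k=\inf_{\mathcal X}l_{r_k}(\cdot,y^k).$$

For tolerances $\varepsilon_k\ge0$ with $\sum\varepsilon_k^2<\infty$, the two stopping criteria are

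$$e_k\le\varepsilon_k, \tag{1.4a}$$

$$e_k\le\varepsilon_k\min\{1,|y^{k+1}-y^k|\}. \tag{1.4b}$$

A nonnegative sequence $\alpha_k$ tends to $0$ *Q-linearly at rate* $\rho<1$ if $\alpha_{k+1}\le(\rho+o(1))\alpha_k$. It does so *R-linearly* at that rate if it is eventually bounded by such a sequence.

**The theorem.** The function $g$ is *fully amenable* at $\bar w$ [18, 10F] if $g=\gamma\circ\Gamma$ near $\bar w$, where $\Gamma$ is $\mathcal C^2$, $\gamma$ is convex and piecewise linear-quadratic, and

$$\zeta\in N_{\operatorname{dom}\gamma}(\Gamma(\bar w)),\quad\nabla\Gamma(\bar w)^*\zeta=0\quad\Longrightarrow\quad\zeta=0. \tag{1.5}$$

Piecewise linear-quadratic means that $\operatorname{dom}\gamma$ is a finite union of polyhedra, on each of which $\gamma$ is a polynomial of degree at most two.

**Theorem 1.1** (convergence and linear convergence)**.** *Let $\hat y\in G\cap M$, and let $\mathcal X\times\mathcal Y$ be any closed convex neighborhood of $(\bar x,\hat y)$ satisfying (1.2). If $s=0$, assume that $\operatorname{argmin}_{\mathcal X}l_{\bar r}(\cdot,\hat y)$ is bounded. Suppose that*

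$$B:=\Big\{y\ \Big|\ |y-\hat y|^2\le|y^0-\hat y|^2+\sum\nolimits_k\varepsilon_k^2\Big\}\subset\operatorname{int}\mathcal Y. \tag{1.6}$$

(a) *Under (1.4a) the iterations are executable, and $y^k$ converges within $B$ to some $\bar y\in Z$. The point*

$$p^k=\operatorname*{argmax}_{z\in\mathcal Y}\Big\{h(z)-\frac1{2c_k}|z-y^k|^2\Big\}$$

*lies in $B$ and satisfies $|y^{k+1}-p^k|\le e_k$. The sequence $x^k$ is bounded, there are $u^k\to0$ with $\varphi(x^k,u^k)<\infty$, and every cluster point of $x^k$ solves $(P)$ relative to $\mathcal X$. If $s>0$, both $x^k$ and $\bar x^k$ tend to $\bar x$.*

(b) *Suppose that (1.4b) is used and that, for some $b>0$,*

$$\mu-h(y)\ge b\,d_Z(y)^2\quad\text{for $y$ near }\bar y. \tag{1.7}$$

*Then $d_Z(y^k)$ and $|y^k-\bar y|$ tend to $0$ Q-linearly at the rate $\rho=1/(1+bc_\infty)$, which is $0$ if $c_\infty=\infty$. If $s>0$, then $|x^k-\bar x|$ and $|\bar x^k-\bar x|$ tend to $0$ R-linearly at that rate.*

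(c) *Suppose that $\nabla f_0$ and $\nabla F$ are Lipschitz near $\bar x$. If $g$ is fully amenable at $\bar w$, then (1.7) holds for some $b>0$. More generally, it holds if $G$ is polyhedral and, for some $b_0>0$,*

$$q(y):=g^*(y)+g(\bar w)-y\cdot\bar w\ \ge\ b_0\,d_G(y)^2\quad\text{for $y$ near }\bar y. \tag{1.8}$$

Part (a) contains Theorem 2.3 of [16]. Part (b) gives the rates obtained there from Theorems 3.1 and 3.2 under quadratic growth. Part (c) gives the criterion of Theorem 4.2 and, with (b), the concluding result on fully amenable models, Example 5.1. Those last results use Hessians of $f_0$ and $F$, and Example 5.2 below shows that $\mathcal C^1$ would not suffice. The initialization in [16, (2.13)] implies (1.6), with $\hat y$ the projection of $y^0$ on $Z$.

The statement improves on [16] in a few respects. There the tolerances are summable and the rate is $1/\sqrt{1+b^2c_\infty^2}$. Moreover, the rates for $y^k$ and $x^k$ require $|y^{k+1}-y^k|^2$ in (1.4b), and the rate for $x^k$ also uses the gradient bound [16, (3.6)].

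**Relation to earlier proofs.** The proof in [16] connects the iterations to the proximal point algorithm through a minimax theorem. It imports localization and rates from [14], which builds on Luque [8], and transfers them to $x^k$ by tilt stability. For fully amenable $g$, it derives calmness of $\partial g$ using Attouch's theorem and the calmness of piecewise polyhedral mappings, and then applies the theorem of Aragón Artacho and Geoffroy [1]. It also develops a calculation with second-order epi-derivatives. None of these results is used here. Beyond elementary convex analysis, we need only Hoffman's lemma and three standard first-order facts stated in Section 4.

Several ideas are borrowed. The local dual function and the separate treatment of $G$ and $M$ come from [16]. Theorem 2.1 is a form of the familiar three-point inequality for proximal steps. For convex programs, Xu [20, Theorem 3] used such an inequality, with square-summable errors, to obtain complexity bounds. The approach of the iterates along normal directions was observed in [14, Theorem 2.3] and extended to Fejér monotone sequences in [2]. Rockafellar sharpened the proximal point rates in [17], and we claim no priority for improvements to that algorithm as such. The trial point in Theorem 4.2 is the usual parabolic correction from the study of composite functions, as in [13]. Our contribution is the short route through these ideas to the whole theorem.

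A different line of work [3, 4, 5] obtains Q-linear convergence of the pairs $(x^k,y^k)$ for various classes of $g$. It uses a weaker second-order condition and error bounds for the optimality system, and its results are complementary to Theorem 1.1. The theorem of [16] is applied to semidefinite programming in [19].

**Outline.** Sections 2, 3 and 4 prove parts (a), (b) and (c). Section 5 is not needed for Theorem 1.1. It treats the second-order criteria of [16] and the optional stopping tests based on gradients, which need a qualification. We do not discuss the over-relaxed stepsizes of [16, Theorem 2.4] or the convex-case reformulation in [16, Theorem 3.3].

## 2 Convergence from a three-point inequality

We start from the basic properties of Moreau envelopes [18, 2.26]. For $r>0$, the infimum in (1.1) is attained at a unique $u=u_r(x,y)$, which is continuous in $(x,y)$. The function $l_r$ is $\mathcal C^1$, and

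$$y-ru\in\partial g(F(x)+u),\qquad\nabla_yl_r(x,y)=-u,\qquad\nabla_xl_r(x,y)=\nabla_xL(x,y-ru). \tag{2.1}$$

The inclusion in (2.1) characterizes the minimizers in (1.1), also when $r=0$.

To see that variational sufficiency implies (1.2), as first shown in [15], take $(x,y)$ near $(\bar x,\hat y)$. Then $u=u_{\bar r}(x,y)$ and $v=\nabla_xl_{\bar r}(x,y)$ are near $0$. The smooth function $(x',u')\mapsto l_{\bar r}(x',y)+y\cdot u'$ minorizes $\varphi_{\bar r}$ and touches it at $(x,u)$. Hence $(v,y)\in\partial\varphi_{\bar r}(x,u)$, and the subgradient inequality for $\psi$ gives

$$\varphi_{\bar r}(x',u')-y\cdot u'\ \ge\ l_{\bar r}(x,y)+v\cdot(x'-x)+\tfrac s2|x'-x|^2\quad\text{on }\mathcal W.$$

For $x'$ near $\bar x$, the choice $u'=u_{\bar r}(x',y)$ turns the left side into $l_{\bar r}(x',y)$. This proves (1.2).

Next we identify $Z$. Taking $u=0$ in (1.1) shows that $l_r(x,y)\le\varphi(x,0)$, so $h\le\mu$ and $\mu_k\le\mu$. By (2.1), $l_{\bar r}(\bar x,y)=\mu$ exactly when $y\in G$, and then $\nabla_xl_{\bar r}(\bar x,y)=\nabla_xL(\bar x,y)$. For $y\in\mathcal Y$, condition (1.2) therefore makes $h(y)=\mu$ equivalent to $y\in G\cap M$. Thus

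$$Z=G\cap M\cap\mathcal Y,\qquad l_{\bar r}(x,z)\ge\mu+\tfrac s2|x-\bar x|^2\quad\text{for }x\in\mathcal X,\ z\in Z. \tag{2.2}$$

The following inequality needs no convexity in $x$.

**Theorem 2.1** (three-point inequality)**.** *Let $r\ge0$, $c>0$ and $y^+=y+c\nabla_yl_{r+c}(x,y)$. Then*

$$|y^+-z|^2+2c\,[\,l_r(x,z)-l_{r+c}(x,y)\,]\le|y-z|^2\quad\text{for all }z, \tag{2.3}$$

*with equality at $z=y^+$. If $r>0$, then also $\nabla_xl_r(x,y^+)=\nabla_xl_{r+c}(x,y)$.*

**Proof.** Let $u=u_{r+c}(x,y)$, so that $y^+=y-cu$. Using this $u$ in the infimum defining $l_r(x,z)$ gives

$$l_r(x,z)-l_{r+c}(x,y)\le(y-z)\cdot u-\tfrac c2|u|^2=\tfrac1{2c}\big(|y-z|^2-|y^+-z|^2\big).$$

Since $y^+-ru=y-(r+c)u$, the relations (2.1) show that $u$ attains that infimum when $z=y^+$, and that the gradients in $x$ agree. □

**Proof of Theorem 1.1(a).** On $\mathcal X$, the convex function $l_{\bar r}(\cdot,\hat y)$ has a nonempty bounded set of minimizers, hence bounded level sets [12, Corollary 8.7.1]. By (2.3) it minorizes $l_{r_k}(\cdot,y^k)$ up to a constant. So an exact minimizer $\bar x^{k+1}$ exists, and either stopping criterion can be met.

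Define $p^k=y^k+c_k\nabla_yl_{r_k}(\bar x^{k+1},y^k)$. We will see that this is the point named in the theorem. Applying (2.3) at $x^{k+1}$ and at $\bar x^{k+1}$ gives, for all $z$,

$$|y^{k+1}-z|^2+2c_k[\,l_{\bar r}(x^{k+1},z)-\mu_k\,]\le|y^k-z|^2+e_k^2, \tag{2.4}$$

$$|p^k-z|^2+2c_k[\,l_{\bar r}(\bar x^{k+1},z)-\mu_k\,]\le|y^k-z|^2. \tag{2.5}$$

For $z\in Z$ the brackets are nonnegative by (2.2). Taking $z=\hat y$ shows that all $y^k$ and $p^k$ lie in $B$.

In particular $l_{\bar r}(\cdot,p^k)$ is convex on $\mathcal X$. At $\bar x^{k+1}$ it has the same gradient as $l_{r_k}(\cdot,y^k)$, so $\bar x^{k+1}$ minimizes it over $\mathcal X$. The equality in (2.5) at $z=p^k$ therefore reads

$$2c_k[\,h(p^k)-\mu_k\,]=|p^k-y^k|^2. \tag{2.6}$$

Insert this, together with $l_{\bar r}(x,\cdot)\ge h$ for $x\in\mathcal X$, into (2.4) at $z=p^k$ and into (2.5) at arbitrary $z$. The results are

$$|y^{k+1}-p^k|\le e_k,\qquad c_k[\,h(z)-h(p^k)\,]\le(y^k-p^k)\cdot(p^k-z). \tag{2.7}$$

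The second inequality identifies $p^k$ as the unique maximizer in the theorem.

Now sum (2.4) over $k$ with $z=\hat y$. By (2.6), the quantities

$$2c_k[\,l_{\bar r}(x^{k+1},\hat y)-\mu\,]+2c_k[\,\mu-h(p^k)\,]+|p^k-y^k|^2$$

have a finite sum. All three terms are nonnegative, and $\inf c_k>0$. Hence $x^k$ is bounded, $h(p^k)\to\mu$, and $p^k-y^k\to0$. Since $h$ is upper semicontinuous, any cluster point $\bar y$ of $y^k$ lies in $Z$. Then (2.4) gives $|y^j-\bar y|^2\le|y^k-\bar y|^2+\sum_{i\ge k}\varepsilon_i^2$ for $j\ge k$, so $y^k\to\bar y$.

The vectors $u^{k+1}=u_{r_k}(x^{k+1},y^k)=(y^k-y^{k+1})/c_k$ tend to $0$ and satisfy

$$\varphi(x^{k+1},u^{k+1})\le\mu+e_k^2/(2c_k)+y^k\cdot u^{k+1}.$$

By lower semicontinuity, every cluster point $x$ of $x^k$ has $\varphi(x,0)\le\mu$. Throughout $\mathcal X$ we have $\mu\le\sup_{y\in\mathcal Y}l_{\bar r}(\cdot,y)\le\varphi(\cdot,0)$, so such a point minimizes both of these functions over $\mathcal X$.

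Finally, take $z$ in (2.4) and (2.5) to be the projection of $y^k$ on $Z$. By (2.2),

$$sc_k|x^{k+1}-\bar x|^2\le d_Z(y^k)^2+e_k^2,\qquad sc_k|\bar x^{k+1}-\bar x|^2\le d_Z(y^k)^2. \tag{2.8}$$

This proves the assertion for $s>0$. □

## 3 Linear convergence under dual growth

Write $d_k=d_Z(y^k)$. Because $Z$ is convex,

$$\eta\cdot(y-z)\le|\eta|\,d_Z(y)\quad\text{whenever }z\in Z,\ \eta\in N_Z(z). \tag{3.1}$$

We first show, without any growth assumption, that $d_k$ and $|y^k-\bar y|$ are asymptotically equal.

**Theorem 3.1** (approach along normals)**.** *In the setting of Theorem 1.1, criterion (1.4b) implies $e_k\le2\varepsilon_kd_k$ for large $k$. Moreover, unless $y^k=\bar y$ for all large $k$, we have $d_k/|y^k-\bar y|\to1$, and every cluster point of $(y^k-\bar y)/|y^k-\bar y|$ lies in $N_Z(\bar y)$.*

**Proof.** For $z\in Z$, (2.7) gives $(y^k-p^k)\cdot(p^k-z)\ge0$, and hence $|y^k-p^k|\le d_k$. Thus $e_k\le\varepsilon_k(e_k+d_k)$, which gives the first claim once $\varepsilon_k\le\frac12$.

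From then on, (2.4) yields $d_{k+1}^2\le(1+4\varepsilon_k^2)d_k^2$. Since $\sum\varepsilon_k^2<\infty$, for large $k$ we have $d_j\le2d_k$ for all $j\ge k$, and also $\sum_{j\ge k}e_j^2\le d_k^2$. Summing (2.4) from $k$ onward gives

$$|\bar y-z|^2\le|y^k-z|^2+d_k^2\quad\text{for all }z\in Z.$$

If $d_k=0$ for one such $k$, then $d_j=0$ and $y^j=\bar y$ for all $j\ge k$. Otherwise, expand the square and use $d_k\le|y^k-\bar y|$ to get

$$(y^k-\bar y)\cdot(z-\bar y)\le|y^k-\bar y|^2\quad\text{for all }z\in Z.$$

Dividing by $|y^k-\bar y|$ shows that every limiting direction $\eta$ lies in $N_Z(\bar y)$. Along a subsequence with that limiting direction, (3.1) gives $d_k\ge\eta\cdot(y^k-\bar y)=(1-o(1))|y^k-\bar y|$. Every subsequence has a further subsequence of this kind, so the ratio tends to $1$. □

**Proof of Theorem 1.1(b).** Let $z$ be the projection of $p^k$ on $Z$, and let $t_k=|p^k-z|$. By (3.1) with $\eta=p^k-z$, followed by (2.7),

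$$t_kd_k\ \ge\ (p^k-z)\cdot(y^k-z)\ \ge\ t_k^2+c_k[\,\mu-h(p^k)\,]. \tag{3.2}$$

Since $p^k\to\bar y$, condition (1.7) makes the right side at least $(1+bc_k)t_k^2$ for large $k$. Therefore

$$d_{k+1}\le t_k+e_k\le\Big(\frac1{1+bc_k}+2\varepsilon_k\Big)d_k.$$

This is the rate for $d_k$, and Theorem 3.1 transfers it to $|y^k-\bar y|$. If $s>0$, then (2.8) eventually bounds both primal errors by a constant times $d_k$. □

## 4 Dual growth from the model function

Since $h$ is an infimum, lower bounds on $\mu-h$ come from trial points. One trial point controls the distance to $G$, and another controls the distance to $M$.

**Theorem 4.1** (criterion for dual growth)**.** *In the setting of Theorem 1.1, let $\nabla f_0$ and $\nabla F$ be Lipschitz near $\bar x$. If $G$ is polyhedral and (1.8) holds, then (1.7) holds for some $b>0$.*

**Proof.** Let $y$ be near $\bar y$. First take $x=\bar x$, noting that $l_0(\bar x,\cdot)=\mu-q$. Apply Theorem 2.1 with $r=0$ and $c=\bar r$. At $z=\bar y$ it gives $|y^+-\bar y|\le|y-\bar y|$, because $l_0(\bar x,\bar y)=\mu\ge l_{\bar r}(\bar x,y)$. At $z=y^+$ it gives

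$$\mu-h(y)\ \ge\ \mu-l_{\bar r}(\bar x,y)=q(y^+)+\tfrac1{2\bar r}|y-y^+|^2. \tag{4.1}$$

By (1.8) at $y^+$ and the Cauchy–Schwarz inequality,

$$d_G(y)^2\le\big(d_G(y^+)+|y-y^+|\big)^2\le(b_0^{-1}+2\bar r)[\,\mu-h(y)\,].$$

Next take $u=\bar w-F(x)$ in (1.1), and put $v=\nabla_xL(\bar x,y)=\nabla F(\bar x)^*(y-\bar y)$. For some constant $K>0$ and all $(x,y)$ near $(\bar x,\bar y)$,

$$l_{\bar r}(x,y)-\mu\ \le\ L(x,y)-L(\bar x,y)+\tfrac{\bar r}2|F(x)-\bar w|^2\ \le\ v\cdot(x-\bar x)+\tfrac K2|x-\bar x|^2.$$

Choosing $x=\bar x-v/K$ yields

$$2K[\,\mu-h(y)\,]\ge|v|^2\ge\beta^2d_M(y)^2, \tag{4.2}$$

where $\beta$ is the least positive singular value of $\nabla F(\bar x)$. If $\nabla F(\bar x)=0$, then $d_M=0$ and any $\beta>0$ will do.

Hoffman's lemma [7], applied to the intersecting polyhedra $G$ and $M$, provides $\kappa>0$ with

$$\kappa\,d_{G\cap M}^2\le d_G^2+d_M^2. \tag{4.3}$$

Near $\bar y\in\operatorname{int}\mathcal Y$ we have $d_{G\cap M}=d_Z$ by (2.2). Thus (1.7) holds with $b=\kappa/(b_0^{-1}+2\bar r+2K/\beta^2)$. □

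It remains to treat a fully amenable $g=\gamma\circ\Gamma$. Put $a=\Gamma(\bar w)$, $A=\nabla\Gamma(\bar w)$ and $D=\operatorname{dom}\gamma$. We use three standard facts, the last two of which follow from (1.5).

1. The set $\partial\gamma(a)$ is a nonempty polyhedron, and its support function is the directional derivative $\gamma'(a;\cdot)$ [18, 10.21 and 8.30].
2. The chain rule $G=A^*\partial\gamma(a)$ holds [18, 10.6].
3. For $w$ near $\bar w$, the distance from $w$ to $\Gamma^{-1}(D)$ is at most a constant times $d_D(\Gamma(w))$. This is Robinson's estimate [10]; see also [18, 9.44].

**Theorem 4.2** (growth from full amenability)**.** *If $g$ is fully amenable at $\bar w$, then $G$ is polyhedral and (1.8) holds at every $\bar y\in G$.*

**Proof.** Polyhedrality follows from facts 1 and 2. We also note two consequences of the piecewise structure of $\gamma$. First, $\gamma$ is Lipschitz on bounded subsets of $D$, as one sees by following a segment through the finitely many pieces. Second, uniformly for small $\xi$ with $\gamma'(a;\xi)<\infty$,

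$$a+\xi\in D\quad\text{and}\quad\gamma(a+\xi)=\gamma(a)+\gamma'(a;\xi)+O(|\xi|^2).$$

Indeed, an initial segment of the ray from $a$ in direction $\xi$ lies in a single piece. In a fixed ball around $a$, each piece containing $a$ coincides with a cone with vertex $a$. So $a+\xi$ lies in that same piece, where $\gamma$ is quadratic.

Let $y$ be near $\bar y$, let $z$ be its projection on $G$, and put $\omega=t(y-z)$ with $0<t\le1$. Then $|\omega|\le|y-\bar y|$ is small. The constants below do not depend on $y$ or $t$.

Since $\omega\in N_G(z)$, facts 1 and 2 give $\gamma'(a;A\omega)=\sup_{z'\in G}z'\cdot\omega=z\cdot\omega$. Hence $a+A\omega\in D$. This point is within $O(|\omega|^2)$ of $\Gamma(\bar w+\omega)$, so fact 3 provides

$$w=\bar w+\omega+O(|\omega|^2)\quad\text{with}\quad\Gamma(w)\in D.$$

The two consequences noted above now give

$$g(w)=\gamma(a+A\omega)+O(|\omega|^2)=g(\bar w)+z\cdot\omega+O(|\omega|^2).$$

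Using $w$ in the supremum defining $g^*(y)$, we find a constant $C\ge1$ such that

$$q(y)\ge y\cdot(w-\bar w)-g(w)+g(\bar w)\ge(y-z)\cdot\omega-C|\omega|^2=(t-Ct^2)\,d_G(y)^2.$$

The choice $t=1/(2C)$ gives (1.8) with $b_0=1/(4C)$. □

Theorems 4.1 and 4.2 prove part (c), and the proof of Theorem 1.1 is complete.

## 5 Complements and examples

**Second-order criteria.** Theorems 3.2(b) and 4.3 of [16] offer substitutes for the growth conditions in terms of the second subderivative

$$d^2f(y\,|\,u)(\eta)=\liminf_{\tau\searrow0,\ \eta'\to\eta}\frac{f(y+\tau\eta')-f(y)-\tau u\cdot\eta'}{\tau^2/2}.$$

Their sufficiency follows from the estimates above, without assuming twice epi-differentiability.

**Theorem 5.1** (growth in normal directions only)**.** *Theorem 1.1(b) remains true with (1.7) replaced by*

$$\tfrac12d^2[-h](\bar y\,|\,0)(\eta)\ge b\quad\text{for all unit vectors }\eta\in N_Z(\bar y). \tag{5.1}$$

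*This condition holds for some $b>0$ if $\nabla f_0$ and $\nabla F$ are Lipschitz near $\bar x$, the set $G$ is polyhedral, and $d^2g^*(\bar y\,|\,\bar w)$ has no zeros outside $T_G(\bar y)$.*

**Proof.** Suppose that $d_{k+1}/d_k\to\theta>0$ along a subsequence. Then $|p^k-y^{k+1}|\le2\varepsilon_kd_k=o(d_{k+1})$. Hence $t_k/d_k\to\theta$, and by Theorem 3.1 the limiting directions of $p^k-\bar y$ lie in $N_Z(\bar y)$. Thus (5.1) gives $\mu-h(p^k)\ge(b-o(1))t_k^2$, and (3.2) gives $\theta\le1/(1+bc_\infty)$. The other rates follow as before.

For the second claim, suppose no $b>0$ works. Then there are points $y_j=\bar y+\tau_j\eta_j$ with $\tau_j\searrow0$ and $\mu-h(y_j)=o(\tau_j^2)$, where $\eta_j$ tends to a unit vector $\eta\in N_Z(\bar y)$. The estimates (4.1) and (4.2) did not use (1.8). By (4.1), $y_j^+=y_j+o(\tau_j)$ and $q(y_j^+)=o(\tau_j^2)$, so $d^2g^*(\bar y\,|\,\bar w)(\eta)=0$. Therefore $\eta\in T_G(\bar y)$ and $d_G(y_j)=o(\tau_j)$. Now (4.2) and (4.3) give $d_Z(y_j)=o(\tau_j)$, contrary to (3.1). □

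**Example 5.2** (need for smoothness)**.** *Theorem 1.1(c) can fail when the data are only $\mathcal C^1$.*

**Detail.** On $\mathbb R$, take $f_0(x)=\frac23|x|^{3/2}$, $F(x)=x$, and $g$ the indicator of $\{0\}$. Then (1.2) holds globally with $s=\bar r$, and we have $\mu=0$ and $Z=\{0\}$. But $h(y)\ge-\frac13|y|^3$, so (1.7) fails. □

**Stopping tests based on gradients.** When $s>0$, Theorem 2.5 of [16] proposes replacing $e_k$ in (1.4) by $\sqrt{c_k/s}\,|v^k|$, where $v^k=\nabla_xl_{r_k}(x^{k+1},y^k)$. Its justification takes $l_{r_k}(\cdot,y^k)$ to be strongly convex on all of $\mathcal X$. That property can fail for large $r_k$, and we have not used it. The replacement is valid in the following form.

**Theorem 5.3** (gradient bound on the error)**.** *In the setting of Theorem 1.1, let $s>0$. If $y^{k+1}\in\mathcal Y$, or if $l_{r_k}(\cdot,y^k)$ is strongly convex on $\mathcal X$ with modulus $s$, then $e_k^2\le c_k|v^k|^2/s$.*

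**Proof.** At a point with gradient $v$, a function that is strongly convex with modulus $s$ exceeds its infimum by at most $|v|^2/(2s)$. This settles the second case.

In the first case, put $z=y^{k+1}$ in (2.4), where equality holds, and in (2.5). Comparing them gives

$$e_k^2\le2c_k[\,l_{\bar r}(x^{k+1},y^{k+1})-h(y^{k+1})\,].$$

By Theorem 2.1, the strongly convex function $l_{\bar r}(\cdot,y^{k+1})$ has gradient $v^k$ at $x^{k+1}$. The same bound therefore applies. □

**Example 5.4** (failure of an unqualified gradient test)**.** *Even with $\mathcal C^2$ data, $s>0$ and $y^0=\hat y$, iterations with $x^{k+1}\in\mathcal X$ and $v^k=0$ can diverge.*

**Detail.** On $\mathbb R$, take $f_0(x)=x^2$, $g$ the indicator of $\{0\}$, and the $\mathcal C^2$ function $F(x)=x^6(2+\sin(1/x))$, with $F(0)=0$. Then

$$l_r(x,y)=x^2+yF(x)+\tfrac r2F(x)^2,$$

and (1.2) holds with $s=1$ near $(\bar x,\hat y)=(0,0)$.

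Every neighborhood $\mathcal X$ of $0$ contains a compact interval $I\subset(0,\infty)$ on which $F$ is smaller at some interior point than at both endpoints. For a sufficiently large $r>\bar r$ and every $y\ge0$, the same is true of $l_r(\cdot,y)$, which therefore has a stationary point in $I$. Take $r_k\equiv r$ and $y^0=0$, and always choose such a point as $x^{k+1}$. Then $y^{k+1}\ge y^k+(r-\bar r)\min_IF$, so $y^k\to\infty$. □
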